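\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}

\title{A Short Proof of the Triad Criterion for Shared Latent Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the theorem by which the FRITL algorithm of Chen et al.\ detects latent confounders in linear non-Gaussian models. It says that three mutually adjacent variables satisfy all three Triad conditions exactly when they share a latent confounder and have no edges among them. We give a short proof that computes no residual coefficients and has no case analysis. After each variable is multiplied by the covariance of the other two, the conditions say that each variable is independent of the difference of the other two. A noise term present in two variables then enters all three equally, and the theorem follows. Like the original argument, ours concerns the structural equations of the triple. We show by example that the statement is false if it is instead read in a larger graph containing the triple, and we prove a replacement for that reading.
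\end{abstract}

\section{Introduction}

Dependence between measured variables may come from an effect of one on another or from a cause that was never recorded. Conditional independence tests, as used by the FCI algorithm \citep{spirtes}, often cannot tell these explanations apart. Linear models with non-Gaussian noise carry more information, which can be extracted by independent component analysis \citep{hoyer} or by testing whether residuals are independent of other variables \citep{shimizu,triad}.

FRITL \citep{fritl} combines these tools. Its stage I runs FCI, its stage II orients edges by regression, and its stage III looks for shared confounders with the Triad condition of \citet{triad}. Stage III rests on Theorem~4 of that paper, which we call the \emph{Triad theorem}. The original proof fixes a causal order, expands the Triad residuals as rational functions of the edge coefficients, and treats the three conditions separately.

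We know of no other proof of this theorem, but several results are close to it. \citet[Theorem~1]{dai} use the Darmois-Skitovitch theorem to turn independence of linear combinations into linear constraints on the mixing matrix, and we use the same translation. They and \citet{gin} go on to general graphical criteria, which rely on rank assumptions and on vertex cuts or trek separation \citep{sullivant}. \citet[Corollary~3.6]{cumulants} detect a shared confounder by a cumulant-based condition under a purity assumption. \citet{caigao} study Triad conditions when every observed variable has one latent parent. Reading ancestry from inclusions between sets of noise terms is an idea we take from \citet{saleh}.

The step we add is a rescaling that makes the three conditions symmetric and removes all coefficients from them. Apart from the meaning of adjacency in the FCI output, the proof quotes only the classical Darmois-Skitovitch theorem, on which the original also depends. The paper makes three contributions.
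\begin{itemize}
\item[1)] We prove the Triad theorem for the three structural equations from which the original proof starts, for any number of observed variables and with no genericity assumption. Section~\ref{sec:proof} is the whole proof.
\item[2)] We show that both implications can fail if edges and confounders are instead read in the full graph, and we prove what holds there. The two readings agree when the triple has no observed parent outside itself.
\item[3)] We show that the other identifiability theorem of \citet{fritl}, their Theorem~3 on stage II, is false as stated. Our proof does not use it.
\end{itemize}

\section{Graphical Models}

\subsection{DAG Description}
The causal graph $\mathcal G$ is a directed acyclic graph (DAG) on the observed and latent variables. A vertex $U$ is an \emph{ancestor} of $V$ if $U=V$ or a directed path leads from $U$ to $V$. A \emph{causal order} lists parents before children. We use d-separation in its usual sense \citep{spirtes}.

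\subsection{PAG Description}
Let $\mathcal G_1$ be the partial ancestral graph (PAG) returned by FCI with exact independence tests, and let $\mathcal G_2$ be the graph after stage II. That stage adds no adjacencies. It changes $\mathcal G_1$ only after finding a least-squares residual that is independent of one of its regressors. An edge is \emph{undetermined} if it is not of the form $\to$.

Under assumptions \textbf{A1} and \textbf{A2} below, FCI keeps an edge only if no observed set separates its ends \citep[Chapter~6]{spirtes}. Hence:
\begin{quote}
\textbf{(P)} Two variables adjacent in $\mathcal G_2$ are dependent given every set of other observed variables, including the empty set.
\end{quote}

\section{Problem Definition}

The observed variables $\mathbf X=(X_1,\dots,X_n)^T$ follow the model
\begin{equation}\label{eq:model}
\mathbf X=\mathbf B\mathbf X+\Lambda\mathbf L+\mathbf E,
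\qquad\text{that is,}\qquad
\mathbf X=(\mathbf I-\mathbf B)^{-1}(\Lambda\mathbf L+\mathbf E).
\end{equation}
The edges of $\mathcal G$ are the nonzero entries of $\mathbf B$ and $\Lambda$, and the latent confounders $\mathbf L$ have no parents. We call the components of $\mathbf L$ and $\mathbf E$ \emph{sources}. The source of the vertex $X_i$ is $E_i$, and a latent vertex is its own source. Sources are centered and have finite positive variance. A source \emph{occurs} in a linear combination of sources if its coefficient is nonzero.

The assumptions are those of \citet{fritl}. We list the independence of the latent confounders under \textbf{A3} rather than \textbf{A4}.

\medskip\noindent
\textbf{A1. Markov.} Every d-separation in $\mathcal G$ implies the corresponding conditional independence.

\noindent
\textbf{A2. Faithfulness.} Every conditional independence among vertices of $\mathcal G$, observed or latent, implies the corresponding d-separation.

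\noindent
\textbf{A3. Acyclicity and non-Gaussianity.} $\mathcal G$ is acyclic, and the sources are mutually independent and non-Gaussian.

\noindent
\textbf{A4. One confounder per pair.} For any two structural equations, at most one latent variable has a nonzero coefficient in both.

\medskip
Section~\ref{sec:faith} shows that \textbf{A2} has to include the latent vertices. Write $c_{ij}=\Cov(X_i,X_j)$.

\begin{defi}[Triad condition; \citealp{triad}]
$\mathrm{Triad}(X_j,X_k\mid X_i)$ holds if $c_{ij}\neq0$ and
\[
X_k-\frac{c_{ik}}{c_{ij}}X_j\indep X_i .
\]
A triple satisfies \emph{the three Triad conditions} if such a condition holds with each of its members in the role of $X_i$.
\end{defi}

The original proof begins by writing the triple as three structural equations with a vector of latent variables. This is always possible if the remaining variables are treated as unobserved, as in \citet{hoyer}. Label the triple $\mathbf X_T=(X_1,X_2,X_3)^T$ in causal order, and let $\tilde{\mathbf L}$ collect all sources other than $\mathbf E_T=(E_1,E_2,E_3)^T$. By \eqref{eq:model}, $\mathbf X_T=\mathbf C\mathbf E_T+\mathbf D\tilde{\mathbf L}$, where $\mathbf C$ is lower triangular with unit diagonal. Multiplying by $\mathbf C^{-1}$ gives the \emph{equations of the triple},
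\begin{equation}\label{eq:local}
\mathbf X_T=\tilde{\mathbf B}\mathbf X_T+\tilde\Lambda\tilde{\mathbf L}+\mathbf E_T,
\qquad \tilde{\mathbf B}=\mathbf I-\mathbf C^{-1},\quad \tilde\Lambda=\mathbf C^{-1}\mathbf D .
\end{equation}
If the triple has no observed parent outside itself, in particular if $n=3$, these are simply three rows of \eqref{eq:model}. The problem is to decide from the Triad conditions whether \eqref{eq:local} has a shared confounder and no direct edges.

\section{Detecting a Shared Latent Confounder}\label{sec:proof}

Throughout this section, $\{i,j,k\}=\{1,2,3\}$.

\subsection{Sources, Independence, and Ancestry}

\begin{theo}[\citealp{darmois,skitovitch}]\label{thm:ds}
Let $S_1,\dots,S_m$ be independent random variables. If $\sum_s\alpha_sS_s$ and $\sum_s\beta_sS_s$ are independent, then $S_s$ is Gaussian whenever $\alpha_s\beta_s\ne0$.
\end{theo}

Under \textbf{A3}, two combinations of sources are therefore independent exactly when no source occurs in both. The next fact is often taken as the definition of faithfulness \citep{saleh}. We derive it from \textbf{A2}.

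\begin{lem}\label{lem:anc}
Under \textbf{A2} and \textbf{A3}, the source of a vertex $V$ occurs in an observed variable $X$ if and only if $V$ is an ancestor of $X$.
\end{lem}

\begin{proof}
Repeated substitution in \eqref{eq:model} shows that only sources of ancestors occur in $X$, and that its own source does. Suppose that the source of an ancestor $V\ne X$ does not occur in $X$. That source is then independent of $X$ and the parents of $V$ jointly, so $V\indep X$ given those parents. They do not block a directed path from $V$ to $X$, which contradicts \textbf{A2}.
\end{proof}

\subsection{Rescaling the Triad Conditions}

\begin{lem}\label{lem:factor}
Assume \textbf{A3}, and let $X_1,X_2,X_3$ be pairwise dependent. The three Triad conditions hold if and only if
\begin{equation}\label{eq:factor}
X_i=\lambda_iH+N_i\qquad(i=1,2,3),
\end{equation}
where all $\lambda_i\ne0$, $H\ne0$, and $H,N_1,N_2,N_3$ are combinations of pairwise disjoint sets of sources.
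\end{lem}

\begin{proof}
Suppose that the conditions hold. All three covariances are nonzero, since a Triad condition with numerator $c_{ik}=0$ would say $X_k\indep X_i$. Put $Y_i=c_{jk}X_i$. The conditions become
\[
Y_2-Y_3\indep Y_1,\qquad Y_3-Y_1\indep Y_2,\qquad Y_1-Y_2\indep Y_3 .
\]
By Theorem~\ref{thm:ds}, a source that occurs in two of the $Y_i$ cancels in two of these differences, so it has the same coefficient in all three. Let $H$ be the part of $Y_1$ formed by such sources. Every other source occurs in at most one $Y_i$. This gives \eqref{eq:factor} with $\lambda_i=1/c_{jk}$, and $H\ne0$ because $c_{12}\ne0$.

Conversely, \eqref{eq:factor} gives $c_{ij}=\lambda_i\lambda_j\Var(H)\ne0$. The Triad residual is then $N_k-(\lambda_k/\lambda_j)N_j$, which is independent of $X_i$.
\end{proof}

\subsection{The Triad Theorem}

\begin{theo}[Theorem~4 of \citealp{fritl}]\label{thm:main}
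Let $\mathbf X$ follow \eqref{eq:model} under \textbf{A1}--\textbf{A3}. Let $X_1,X_2,X_3$ be pairwise joined by undetermined edges in $\mathcal G_2$, and let their equations \eqref{eq:local} satisfy \textbf{A4}. The three Triad conditions hold if and only if, in these equations, one latent confounder directly influences all three variables and no two of them are directly connected.
\end{theo}

\begin{proof}
By (P) the variables are pairwise dependent, so Lemma~\ref{lem:factor} applies.

1. Suppose that the Triad conditions hold, and write the triple as in \eqref{eq:factor}. If $X_i$ were an ancestor of $X_j$, then by Lemma~\ref{lem:anc} every source occurring in $X_i$ would occur in $X_j$. This forces $N_i=0$. Conditioning on $X_i$ is then conditioning on $H$, so $X_j\indep X_k\mid X_i$, contrary to (P). Hence no member of the triple is an ancestor of another. Thus $\mathbf C=\mathbf I$, and \eqref{eq:local} reads $\mathbf X_T=\tilde\Lambda\tilde{\mathbf L}+\mathbf E_T$. Any source occurring in $H$ is a component of $\tilde{\mathbf L}$ that enters all three equations.

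2. Suppose that $\tilde{\mathbf B}=\mathbf 0$ and that a latent variable $L$ enters all three equations. By \textbf{A4}, no other source enters two of them. So \eqref{eq:factor} holds with $H=L$, and the Triad conditions follow.
\end{proof}

\section{Discussion}

The proof is complete. This section examines how far the statement extends.

\subsection{The Role of Faithfulness}\label{sec:faith}

In its first case, the original proof passes from $b_{k,i}\Lambda_j-b_{j,i}\Lambda_k=0$ to $b_{j,i}=b_{k,i}=0$. Algebra alone does not justify this step. Take uniform sources and
\[
X_1=L+E_1,\qquad X_2=X_1-L+E_2,\qquad X_3=X_1-L+E_3 .
\]
Here \eqref{eq:factor} holds with $H=E_1$, so the three Triad conditions hold despite two direct edges. No two observed variables are independent, marginally or given the third. The model is excluded only because \textbf{A2} covers latent vertices, since $L\indep X_2$ although $L\to X_2$. The example uses the familiar exchange of a confounder with a noise term \citep{hoyer,saleh}.

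\subsection{The Criterion in the Full Graph}

The same two lemmas describe what the conditions mean in $\mathcal G$ itself. The main change is that the confounder may act through other observed variables. Part (c) below is a rank-one instance of the vertex-cut criteria of \citet{sullivant} and \citet{dai}, and we prove it directly.

\begin{theo}\label{thm:full}
Assume \textbf{A1}--\textbf{A3}, and let $X_1,X_2,X_3$ be pairwise adjacent in $\mathcal G_2$.
\begin{itemize}
\item[(a)] If the three Triad conditions hold, then no directed path of $\mathcal G$ joins two members of the triple, and some component of $\mathbf L$ is an ancestor of all three.
\item[(b)] If one component of $\mathbf L$ is the only common ancestor of each of the three pairs, then the three Triad conditions hold.
\item[(c)] For each $\mathcal G$, the converse of (b) holds outside a Lebesgue-null set of edge coefficients.
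\end{itemize}
\end{theo}

\begin{proof}
Part (b) is immediate from Lemmas~\ref{lem:anc} and~\ref{lem:factor}. For the other parts, assume \eqref{eq:factor} and let $K$ be the set of vertices whose sources occur in $H$. By Lemma~\ref{lem:anc}, $K$ is the set of common ancestors of any one of the three pairs. In particular, it contains all ancestors of its members.

(a) Step 1 in the proof of Theorem~\ref{thm:main} uses (P) but not \textbf{A4}, and it excludes directed paths. So $K$ is disjoint from the triple. The variables in $K$ and their sources determine each other, so $X_1\indep X_2\mid K$ by \eqref{eq:factor}. By (P), some vertex of $K$ is latent.

(c) Let $a_{iU}$ be the coefficient in $X_i$ of the source of $U$. It is the sum, over directed paths from $U$ to $X_i$, of the products of edge coefficients. Discard the zeros of those minors $a_{iU}a_{jV}-a_{iV}a_{jU}$ that are nonzero polynomials. These form a null set.

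Let $V$ be the last vertex of $K$ in a causal order. Suppose that a directed path from $K$ to a member of the triple, say $X_1$, avoids $V$. Shorten it so that only its first vertex $U$ lies in $K$, and take any directed path from $V$ to $X_2$. A vertex on both paths would lie in $K$ and so equal both $U$ and $V$. Hence the paths are disjoint. Giving their edges coefficient $1$ and all other edges coefficient $0$ makes $a_{1U}a_{2V}-a_{1V}a_{2U}$ equal to $1$. This minor is therefore nonzero at the true coefficients, whereas \eqref{eq:factor} makes it zero.

So every directed path from $K$ to the triple contains $V$, and $\lambda_iH=a_{iV}V$. Then $X_1\indep X_2\mid V$, and $V$ is latent by (P). Since $V$ has no parents, $K=\{V\}$.
\end{proof}

\subsection{Why the Full-Graph Reading Fails}

The next examples satisfy \textbf{A1}--\textbf{A4} in $\mathcal G$. To obtain \textbf{A2}, choose coefficients and source variances $\sigma_s^2$ for which the Gaussian model is faithful, as almost all choices are \citep[Theorem~3.2]{spirtes}. Then give source $s$ the law $(1-\varepsilon)\mathcal N(0,\sigma_s^2)+\varepsilon\mathcal N(0,2\sigma_s^2)$. All marginal densities are continuous in their arguments and in $\varepsilon$. A factorization of densities that fails at $\varepsilon=0$ thus fails for small $\varepsilon>0$, and there are finitely many to consider.

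\begin{exam}[Triad conditions without a common latent parent]\label{ex:1}
Let $W,X_1,X_2,X_3$ be observed, with edges
\[
L\to W,X_2,X_3,\qquad L'\to W,X_1,\qquad W\to X_1 .
\]
The three Triad conditions hold for $X_1,X_2,X_3$, because \eqref{eq:factor} holds with $H=L$. No latent variable is a parent of all three.
\end{exam}

\begin{exam}[A common latent parent without the Triad conditions]\label{ex:2}
On the same observed variables, take
\[
L\to W,X_1,X_2,X_3,\qquad W\to X_1,X_2 .
\]
The triple has a common latent parent and no edges within it. The source of $W$ occurs in exactly two of its members, so \eqref{eq:factor} fails, and the three Triad conditions do not all hold.
\end{exam}

We must check that the triple is joined by undetermined edges in $\mathcal G_2$. In both examples, every observed pair has a common latent parent, except for $(X_1,X_m)$ with $m=2,3$ in Example~\ref{ex:1}. That pair is d-connected by $X_1\gets W\gets L\to X_m$ when $W$ is not conditioned on, and by $X_1\gets L'\to W\gets L\to X_m$ when it is. So $\mathcal G_1$ is complete, and FCI orients nothing in a complete graph.

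Now let $R$ be the residual of one observed variable on a nonempty set of others. All regression coefficients are nonzero, because the covariance matrix is a multiple of the faithful Gaussian one and no observed set separates any pair. If $X_m$ is a regressor, then $E_m$ occurs in $R$ since $X_m$ has no children, so $R$ and $X_m$ are dependent.

Suppose that $W$ is a regressor and $R\indep W$. Only $E_1,E_2,E_3$ can then occur in $R$, because all other sources occur in $W$. Any regressor $X_m$ would be correlated with $R$ through $E_m$, which least squares forbids. Thus $R=X_i-\alpha W=E_i$ for some $i$ and $\alpha$, which is impossible because $X_i$ has a latent parent. Stage II therefore changes nothing, and every edge stays undetermined.

\subsection{The Stage II Theorem}

Theorem~3 of \citet{fritl} asserts that stage II resolves every unoriented pair in $\mathcal G_1$ that has no common latent parent. \citet[Section~2]{wang} showed that related regression methods are incomplete. For stage II, three variables give a counterexample.

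\begin{exam}
With parameters chosen as above, take
\[
L\to X_1,X_2,\qquad L'\to X_1,X_3,\qquad X_1\to X_2\to X_3 .
\]
Each pair has an edge or a common latent parent, so $\mathcal G_1$ is complete and unoriented. The sources $E_1,L,L'$ occur in all three variables. Their coefficient vectors are $(\mathbf I-\mathbf B)^{-1}$ times vectors with supports $\{1\}$, $\{1,2\}$ and $\{1,3\}$, so they are linearly independent. One of these sources therefore occurs in every nontrivial combination of $X_1,X_2,X_3$. No residual is independent of a regressor, and the edge $X_2\to X_3$ stays unoriented, although its ends have no common latent parent.
\end{exam}

The regression tests still have the following guarantees, versions of which are well known \citep{shimizu,wang}.

\begin{prop}
Assume \textbf{A1}--\textbf{A3}.
\begin{itemize}
\item[(a)] If the residual of $X_i$ on a set of other observed variables is independent of each of them, then every regressor with a nonzero coefficient is an ancestor of $X_i$.
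\item[(b)] Suppose that no latent parent of $X_i$ is an ancestor of an observed parent of $X_i$. Then regressing $X_i$ on its observed parents returns row $i$ of $\mathbf B$, with a residual independent of them.
\item[(c)] If $X_j$ has no latent parent, its residual in (b) is $E_j$. Regressing any $X_i$ on $E_j$ leaves a residual independent of $E_j$, and the coefficient is nonzero exactly when $X_j$ is an ancestor of $X_i$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Otherwise, take the causally last regressor that has a nonzero coefficient and is not an ancestor of $X_i$. Its source cannot cancel in the residual, contrary to Theorem~\ref{thm:ds}. (b) The term $\Lambda_i\mathbf L+E_i$ shares no source with the observed parents. It is independent of them, and hence it is the residual. (c) Here $\Lambda_j=\mathbf 0$. Regression on $E_j$ deletes the $E_j$ term of $X_i$, and Lemma~\ref{lem:anc} says when that term is present.
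\end{proof}

\section{Conclusions}

After rescaling, the three Triad conditions say that the variables consist of one common part and three independent private parts. Adjacency prevents a private part from vanishing, and this rules out causal paths within the triple. These two observations prove the Triad theorem. In a larger graph, the conditions still justify deleting the three edges and inferring a latent common ancestor, but that ancestor need not be a parent of all three variables.

\begin{thebibliography}{99}

\bibitem[Cai et~al.(2025)]{caigao}
M.~Cai, P.~Gao, and H.~Hara.
Causal discovery for linear DAGs with dependent latent variables via higher-order cumulants.
arXiv:2510.14780, 2025.

\bibitem[Cai et~al.(2019)]{triad}
R.~Cai, F.~Xie, C.~Glymour, Z.~Hao, and K.~Zhang.
Triad constraints for learning causal structure of latent variables.
In \emph{Advances in Neural Information Processing Systems 32}, 2019.

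\bibitem[Cai et~al.(2023)]{cumulants}
R.~Cai, Z.~Huang, W.~Chen, Z.~Hao, and K.~Zhang.
Causal discovery with latent confounders based on higher-order cumulants.
In \emph{International Conference on Machine Learning}, PMLR 202:3380--3407, 2023.

\bibitem[Chen et~al.(2021)]{fritl}
W.~Chen, K.~Zhang, R.~Cai, B.~Huang, J.~Ramsey, Z.~Hao, and C.~Glymour.
FRITL: A hybrid method for causal discovery in the presence of latent confounders.
arXiv:2103.14238, 2021.

\bibitem[Dai et~al.(2022)]{dai}
H.~Dai, P.~Spirtes, and K.~Zhang.
Independence testing-based approach to causal discovery under measurement error and linear non-Gaussian models.
In \emph{Advances in Neural Information Processing Systems 35}, 2022.

\bibitem[Darmois(1953)]{darmois}
G.~Darmois.
Analyse g\'en\'erale des liaisons stochastiques.
\emph{Revue de l'Institut International de Statistique}, 21:2--8, 1953.

\bibitem[Hoyer et~al.(2008)]{hoyer}
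P.~O. Hoyer, S.~Shimizu, A.~J. Kerminen, and M.~Palviainen.
Estimation of causal effects using linear non-Gaussian causal models with hidden variables.
\emph{International Journal of Approximate Reasoning}, 49(2):362--378, 2008.

\bibitem[Salehkaleybar et~al.(2020)]{saleh}
S.~Salehkaleybar, A.~Ghassami, N.~Kiyavash, and K.~Zhang.
Learning linear non-Gaussian causal models in the presence of latent variables.
\emph{Journal of Machine Learning Research}, 21:1--24, 2020.

\bibitem[Shimizu et~al.(2011)]{shimizu}
S.~Shimizu, T.~Inazumi, Y.~Sogawa, A.~Hyv\"arinen, Y.~Kawahara, T.~Washio, P.~O. Hoyer, and K.~Bollen.
DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model.
\emph{Journal of Machine Learning Research}, 12:1225--1248, 2011.

\bibitem[Skitovitch(1953)]{skitovitch}
V.~P. Skitovitch.
On a property of the normal distribution.
\emph{Doklady Akademii Nauk SSSR}, 89:217--219, 1953.

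\bibitem[Spirtes et~al.(2000)]{spirtes}
P.~Spirtes, C.~Glymour, and R.~Scheines.
\emph{Causation, Prediction, and Search}. MIT Press, second edition, 2000.

\bibitem[Sullivant et~al.(2010)]{sullivant}
S.~Sullivant, K.~Talaska, and J.~Draisma.
Trek separation for Gaussian graphical models.
\emph{Annals of Statistics}, 38(3):1665--1685, 2010.

\bibitem[Wang and Drton(2023)]{wang}
Y.~S. Wang and M.~Drton.
Causal discovery with unobserved confounding and non-Gaussian data.
\emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2007.11131.

\bibitem[Xie et~al.(2024)]{gin}
F.~Xie, B.~Huang, Z.~Chen, R.~Cai, C.~Glymour, Z.~Geng, and K.~Zhang.
Generalized independent noise condition for estimating causal structure with latent variables.
\emph{Journal of Machine Learning Research}, 25:1--61, 2024.

\end{thebibliography}

\end{document}
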